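# Tight Limits for Single-Draft Speculative Decoding via Up-Right Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding checks $\gamma$ guessed tokens in one call to a target model, and so produces at most $B=\gamma+1$ tokens per call. We determine how closely this ceiling can be approached without changing the output distribution. Suppose that the acceptance rate is at most $1-\delta$ at every prefix. Then every exact decoder that checks one freshly sampled draft per call needs, in expectation, at least

$$\frac1B+c\,\delta^2\log^{3/2}\!\Big(2+\min\Big\{B,\frac1{\delta^2B}\Big\}\Big)$$

calls per token, where $c>0$ is an absolute constant. The decoder may use memory and backtracking. For every $\gamma$ and $\delta\le 1/2$, we give a pair of models and a decoder that attain this rate in the long run, up to the value of $c$. On that pair, at $\delta=1/B$, the original algorithm discards about $B/e$ guesses per call, block verification discards $\Omega(\sqrt B)$, and the optimum is $\Theta(\log^{3/2}B)$. The exponent comes from the up-right matching problem for random points in a square.

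## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) accelerates sampling from a large model with the help of a small one. The small model guesses $\gamma$ tokens. The large model evaluates them in parallel, keeps some, and adds one of its own. Put $B=\gamma+1$. With acceptance rate $\alpha$, Leviathan et al. obtain $(1-\alpha^B)/(1-\alpha)$ tokens per call.

Better verification improves this number. Block verification (Sun et al., 2025) is optimal among verifiers that restore the target distribution at the end of each call. A user, however, needs only the final text to have the right distribution. An error made in one call can be compensated many calls later. This leaves open how far the formula can be improved for given $\alpha$ and $\gamma$.

The obstacle is the rigid spacing of the calls. A decoder that rarely rejects can choose only about one token in every $B$. These choices stay in the same residue class modulo $B$ for a long time, while errors accumulate in all the classes. Write the text in rows of length $B$. We show that the cost of repairing the errors is governed by the largest error under a monotone staircase in this array. The same quantity governs up-right matching and the average-case analysis of bin packing.

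Table 1 shows the outcome when a draft contains about one rejection, $1-\alpha=1/B$.

| Decoder | Guesses discarded per call |
|---|---|
| Leviathan et al. (2023) | $\sim B/e$ |
| Block verification, or any verifier that is exact call by call | $\Omega(\sqrt B)$ |
| Best exact single-draft decoder | $\Theta(\log^{3/2}B)$ |

*Table 1. Long-run values for the two-token models of Section 4. The lower bound in the last row holds for all models with acceptance rate at most $1-1/B$ at every prefix.*

We make two contributions. (1) We prove a lower bound for all exact single-draft decoders, which allows arbitrary dependence on context and assumes only an upper bound on the acceptance rate at each prefix. (2) We prove a matching upper bound for models with uniformly small relative error. Together they determine the order of the least possible overhead for every $\gamma$ and every $\alpha\in[1/2,1)$.

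## 2 Exact Decoders

This section prepares the analysis by turning the number of calls into a maximization problem.

### 2.1 Overview

Let $M_p$ be the target model and $M_q$ the approximation model, over a finite vocabulary with at least two tokens. Their next-token distributions are $p(\cdot|x)$ and $q(\cdot|x)$. The *acceptance rate* at a prefix $x$ is

$$\beta_x=\sum_y\min(p(y|x),q(y|x)).$$

Let $P(x)$ be the probability that a sample from $M_p$ begins with $x$. Write $x_{\le t}$ for the first $t$ tokens of $x$, and $x^{-j}$ for $x$ without its last $j$ tokens. Let $Q_j(x)$ be the probability that $M_q$ generates those $j$ tokens after $x^{-j}$. Terms with $j>|x|$ are zero. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

**Definition 2.1.** A *decoder* is a randomized procedure that knows $M_q$ and learns about $M_p$ only through calls. A *call at $x$* draws $\gamma$ fresh guesses $y_1,\dots,y_\gamma$ from $M_q$ after $x$, and evaluates $p$ at the $B$ strings $x,\,xy_1,\dots,\,xy_1\cdots y_\gamma$. The choice of $x$ may depend on everything seen so far. The decoder is *exact* if, for every $M_p$, it halts almost surely and returns $n$ tokens with law $P$.

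A decoder may postpone decisions, return to abandoned drafts, or ignore some of its guesses.

### 2.2 A Decoder with Memory

Define, by induction on $|x|$,

$$A(x)=\sum_{j=1}^{\gamma}s(x^{-j})Q_j(x),\qquad s(x)=(P(x)-A(x))_+,\qquad e(x)=(A(x)-P(x))_+ .$$

Here $A(x)$ is the mass that earlier drafts supply to $x$, $s(x)$ is the shortfall, and $e(x)$ is the excess. Put $I(z)=e(z)+\sum_y s(zy)$.

> **Algorithm 1**
>
> Start with $x$ empty. While $|x|<n$:
> 1. Make a call at $x$. Let $z$ be $x$ followed by the guesses.
> 2. With probability $e(z)/I(z)$, delete the last token of $z$ and repeat this step.
> 3. Sample $y$ with probability proportional to $s(zy)$, and set $x\leftarrow zy$.
>
> Return the first $n$ tokens of $x$.

These probabilities involve $p$ and $q$ only at $z$ and its prefixes, so they require no further calls.

**Lemma 2.2.** *Algorithm 1 is exact. For $|x|<n$, its expected number of calls at $x$ is $s(x)$.*

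The proof is in Appendix A.1.

### 2.3 Counting Calls

Call a set of integers *separated* if any two of its elements differ by at least $B$. For a string $x$ of length $n-1$ and $0\le t<n$, put $h_t(x)=P(x_{\le t})Q_{n-1-t}(x)$.

**Lemma 2.3.** *Every exact decoder makes at least*

$$N_n=\sum_{|x|=n-1}\ \max_{T\subseteq[0,n)\text{ separated}}\ \sum_{t\in T}h_t(x)$$

*calls in expectation. Algorithm 1 attains this number.*

*Proof.* An exact decoder almost surely evaluates every proper prefix of its output. To see this, fix a string $z$ and a token $y$, and change the target only at $z$ so that $y$ has probability zero there. With the same random choices, the two runs agree until $z$ is evaluated. So an output beginning with $zy$, without an evaluation of $z$, has probability zero in both runs.

Let $u(z)$ be the expected number of calls at $z$. Guesses are fresh, so counting the evaluations of $z$ gives

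$$\sum_{j=0}^{\gamma}u(z^{-j})Q_j(z)\ge P(z)\qquad(|z|<n).\tag{1}$$

Fix $x$ of length $n-1$ and put $v_t=u(x_{\le t})Q_{n-1-t}(x)$, with $v_t=0$ for $t<0$. By (1), $v_{t-\gamma}+\dots+v_t\ge h_t(x)$. These windows are disjoint when $t$ ranges over a separated set $T$. Hence $\sum_t v_t\ge\sum_{t\in T}h_t(x)$. Maximizing over $T$ and summing over $x$ gives $\sum_{|z|<n}u(z)\ge N_n$.

For $u=s$, the window inequality is an equality whenever $v_t>0$. Choose the largest such $t$, then the largest such index that is at most $t-B$, and so on. The chosen windows cover the support of $v$, so equality holds throughout. ∎

## 3 Analysis

### 3.1 Number of Calls

For $0<\delta\le1$, define

$$J=\min\{B,\ 1/(\delta^2B)\},\qquad \Lambda=\log^{3/2}(2+J).$$

Note that $\Lambda>1/2$.

**Theorem 3.1.** *The following hold for all $n,\gamma\ge1$ and $0<\delta\le1$.*

*(a) If $\beta_x\le1-\delta$ for every $x$, then every exact decoder makes at least $n(1/B+c\,\delta^2\Lambda)$ calls in expectation.*

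*(b) If $|p(y|x)-q(y|x)|\le\delta\,q(y|x)$ for all $x,y$, then Algorithm 1 makes at most $n(1/B+C\delta^2\Lambda)+C$ calls in expectation.*

The proof occupies Sections 3.2–3.5.

### 3.2 Reduction to a Coin

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. We use a standard convex comparison.

**Lemma 3.2.** *Let $X_1,\dots,X_m$ be bounded martingale differences, let $a\ge0$, and let $F:\mathbb R^m\to\mathbb R$ be convex in each coordinate separately.*

*(i) If $|X_i|\le a$ for all $i$, then $EF(X)\le EF(a\varepsilon)$.*

*(ii) If $E(|X_i|\mid\text{past})\ge2a$ for all $i$, then $EF(X)\ge EF(a\varepsilon)$.*

*Proof.* First take $m=1$. For (i), bound $F$ by its chord on $[-a,a]$. For (ii), split the distribution into equal halves at a median $\mu$, breaking ties randomly. The conditional means are $\pm a'$, where $a'=E|X-\mu|$. Since $|\mu|=|E(X-\mu)|\le a'$, we have $E|X|\le2a'$, so $a'\ge a$. Now use Jensen's inequality and the fact that $F(a)+F(-a)$ is nondecreasing in $a\ge0$.

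For general $m$, replace the variables one at a time, starting with the last. Averaging over an independent sign preserves convexity in each remaining coordinate. ∎

Define

$$L_t=\prod_{i=1}^t(1+\delta\varepsilon_i),\qquad f(n)=E\max_{T\subseteq[0,n)\text{ separated}}\sum_{t\in T}L_t .$$

Then $f(n)$ is the value of $N_n$ for the *coin pair*, which has $p=(\frac{1+\delta}2,\frac{1-\delta}2)$ and $q=(\frac12,\frac12)$ at every prefix.

**Corollary 3.3.** *Under the hypothesis of Theorem 3.1(a), $N_n\ge f(n)$. Under that of (b), $N_n\le f(n)$. Moreover, $f(n)$ is nondecreasing in $\delta$.*

*Proof.* Suppose that $p$ vanishes wherever $q$ does, as it does in (b). Sample a string from $M_q$ and let $X_i$ be $p/q-1$ at its $i$th token. These are martingale differences with conditional absolute mean $2(1-\beta)$, and

$$N_n=E\max_T\sum_{t\in T}\prod_{i\le t}(1+X_i).$$

The integrand is convex in each $X_i$, so Lemma 3.2 gives all three claims. For general $q$ in (a), mix $q$ with a vanishing amount of the uniform distribution. Both $N_n$ and $f(n)$ are continuous in their parameters. ∎

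Splitting $T$ at time $n$ gives $f(n+m)\le f(n)+f(m)$. Therefore

$$R=\lim_n f(n)/n=\inf_n f(n)/n$$

exists. It remains to bound $R$ from below and $f(n)$ from above.

### 3.3 Staircases

For an array $z=(z_{k,j})$ with $0\le k<a$ and $1\le j\le b$, define

$$\operatorname{disc}(z)=\max_{0\le\theta_0\le\dots\le\theta_{a-1}\le b}\ \sum_k\sum_{j\le\theta_k}z_{k,j}.$$

We call the set of entries selected by $\theta$ a *staircase*. The function $\operatorname{disc}$ is nonnegative and convex. Let $H(a,b)$ be its expectation when the entries are independent fair signs.

**Lemma 3.4.** *Uniformly in $a,b\ge1$,*

$$H(a,b)=\Theta\big(\sqrt{ab}\,\log^{3/4}(2+\min\{a,b\})\big).$$

Appendix A.2 derives this from the up-right matching theorem.

Let *row $k$* consist of the times $kB,\dots,kB+\gamma$. A separated set has at most one element in each row. Its offsets within the rows are nondecreasing along any run of consecutive occupied rows. After an empty row, the offset may start again anywhere.

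Fix $K\ge1$ and write $H=H(K,\gamma)$. Arrange the increments $d_t=L_t-L_{t-1}=\delta\varepsilon_tL_{t-1}$ in the $K\times\gamma$ array $d_{k,j}=d_{kB+j}$. Then

$$D_K:=\operatorname{disc}(d)=\max_\theta\sum_{k<K}(L_{kB+\theta_k}-L_{kB}).$$

Define $\tilde d_t$ like $d_t$, but with $L_{t-1}$ clipped to $[1/2,3/2]$. The two arrays agree on the event

$$\mathcal G=\{|L_t-1|\le1/2\text{ for all }t\le KB\}.$$

If $\delta^2KB\le1$, Doob's inequality gives

$$\Pr(\mathcal G^c)\le4\big((1+\delta^2)^{KB}-1\big)\le8\delta^2KB.\tag{2}$$

Lemma 3.2 gives

$$\tfrac14\delta H\le E\operatorname{disc}(\pm\tilde d)\le2\delta H,\qquad E\operatorname{disc}(\tilde d)^2\le4\delta^2(H^2+K\gamma)\le C\delta^2H^2.\tag{3}$$

For the second moment we also used the Efron–Stein bound $\operatorname{Var}\operatorname{disc}(\varepsilon)\le K\gamma$ and Lemma 3.4.

### 3.4 The Lower Bound

A separated set can collect the discrepancy of $K$ rows at the price of one empty row.

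**Lemma 3.5.** *For every $K\ge1$,*

$$R-\frac1B\ \ge\ \frac{E(D_K-L_{KB})_+}{(K+1)B}.$$

*Proof.* Divide time into blocks of $K+1$ rows. In each block, take the better of two choices: the first time in every row, or the best nondecreasing offsets in the first $K$ rows with the last row empty. The union of these choices is separated. The first block contributes $\sum_{k=0}^K L_{kB}+(D_K-L_{KB})_+$. Every later block has the same expected contribution, because $L$ has independent factors of mean one. ∎

*Proof of Theorem 3.1(a).* We must show that $R-1/B\ge c\delta^2\Lambda$.

**Large $J$.** Let $K=\lceil\kappa/(\delta^2B\Lambda)\rceil$, where $\kappa\ge1$ is a constant. For large $J$ we have $\kappa/(\delta^2B\Lambda)\ge J/\Lambda\ge\sqrt J$ and $\gamma\ge J-1\ge\sqrt J$. Lemma 3.4 then gives

$$\delta H\ge c\delta\sqrt{KB\Lambda}\ge c\sqrt\kappa .$$

Fix $\kappa$ so that $\delta H\ge16$. The quantity $\delta^2KB\le\kappa/\Lambda+1/J$ tends to zero as $J$ grows. By (2), (3) and Cauchy–Schwarz, there is an absolute $J_0$ such that for $J\ge J_0$,

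$$ED_K\ge E\operatorname{disc}(\tilde d)-\sqrt{E\operatorname{disc}(\tilde d)^2\,\Pr(\mathcal G^c)}\ge\delta H/8\ge2 .$$

Thus $E(D_K-L_{KB})_+\ge1$. Since $(K+1)B\le3\kappa/(\delta^2\Lambda)$, Lemma 3.5 gives the claim.

For $J<J_0$ the factor $\Lambda$ is bounded. It therefore suffices to prove $R-1/B\ge c\delta^2$ for all parameters. By monotonicity in $\delta$, we may assume $\delta\le1/2$.

**The case $\delta^2B\ge32$.** Let $L^*_t=\max_{i\le t}L_i$. Whenever this maximum increases, $L_t=L_t^*\le2L^*_{t-1}$. The usual reverse $L\log L$ argument gives

$$\frac{\gamma\delta^2}2\le E\,L_\gamma\log L_\gamma\le E\,L_\gamma\log L_\gamma^*=\sum_{t=1}^\gamma E\,L_t\log\frac{L_t^*}{L_{t-1}^*}\le2(EL_\gamma^*-1).$$

Choosing the best time in every second row yields $R\ge EL^*_\gamma/(2B)\ge\delta^2/16$. Hence $R-1/B\ge\delta^2/32$.

**The case $\delta^2B<32$.** Put $m=\lfloor B/2\rfloor$ and $K=\lceil2/(m\delta^2)\rceil$, so that $\delta^2(K+1)B\le70$. Constant offsets show that $D_K-L_{KB}\ge Z$, where

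$$Z=\sum_{k<K}(L_{kB+m}-L_{kB})-L_{KB}.$$

Since $-Z-1$ is a sum of some of the increments of $L$, we have $EZ^2\le EL_{KB}^2\le C$.

Now tilt the signs by the density $\rho=\prod_{t\le KB}(1+\mu_t\varepsilon_t)$. In each successive group of $B$ steps, take $\mu_t=\delta$ on the first $m$, $\mu_t=-\delta$ on the next $m$, and $\mu_t=0$ on any remaining step. Then $E\rho^4\le(1+7\delta^2)^{KB}\le C$. With $r=(1-\delta^4)^m$,

$$E\rho Z=\sum_{k<K}r^k\big((1+\delta^2)^m-1\big)-r^K\ge r^K(Km\delta^2-1)\ge r^K\ge c .$$

By Hölder's inequality, $E\rho Z\le(EZ_+)^{1/2}(EZ^2)^{1/4}(E\rho^4)^{1/4}$. So $EZ_+\ge c$, and Lemma 3.5 completes the proof. ∎

### 3.5 The Upper Bound

A separated set may use any number of staircases, of any lengths. We control them together by stopping as soon as an empty row might pay for itself.

*Proof of Theorem 3.1(b).* Let $K=\lfloor\kappa/(\delta^2B\Lambda)\rfloor$, where now $\kappa\le1/2$ is a small constant.

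If $K=0$, put $m=\min\{B,\lceil\delta^{-2}\rceil\}$. Doob's inequality gives $f(m)=EL^*_{m-1}\le2\sqrt e$. Also $1/m\le1/B+\delta^2\le C\delta^2\Lambda$. The claim follows by subadditivity.

Suppose that $K\ge1$. Then $\min\{K,\gamma\}\le J$, so

$$\delta H\le C\sqrt\kappa,\qquad\delta^2KB\le2\kappa.\tag{4}$$

Call the first $k$ rows *quiet* if both of the following hold:

- $L_t\ge1/2$ for all $t\le kB$.
- The restriction of $d$ to any interval of these rows has $\operatorname{disc}\le1/2$.

This event depends only on the first $kB$ signs.

A staircase on an interval of rows is the difference of two staircases on all $K$ rows. Indeed, extend its offsets by $0$ before the interval and by $\gamma$ after it, and subtract the full rows after it. So every interval has discrepancy at most $\operatorname{disc}(d)+\operatorname{disc}(-d)$. By (2)–(4) and Markov's inequality, we can fix $\kappa$ so that the first $K$ rows are quiet with probability at least $1/2$.

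Define the gain over $k$ rows by

$$Y_k=\max_{T\subseteq[0,kB)\text{ separated}}\sum_{t\in T}L_t-\sum_{i<k}L_{iB}.$$

If the first $k$ rows are quiet, then $Y_k\le1/2$. Each run of occupied rows gains at most $1/2$, each empty row loses at least $1/2$, and there is at most one more run than there are empty rows.

Let $\tau$ be the first $k$ for which the first $k$ rows are not quiet, capped at $K$. This is a stopping time with $1\le\tau\le K$. Optional stopping and the choice of $\kappa$ give

$$EL_{\tau B}=1,\qquad E(\tau L_{\tau B})\ge K/4.\tag{5}$$

For $1\le k\le\tau$, the first $k-1$ rows are quiet, so $Y_k\le1/2+L^*_{KB}$. The right side has mean at most $1/2+2\sqrt e<4$.

Put $g(\ell)=EY_\ell=f(\ell B)-\ell$ for $\ell\ge1$, and $g(\ell)=0$ for $\ell\le0$. Split $T$ at time $\tau B$. The later signs are independent of the earlier ones, so

$$g(\ell)\le4+E\big(L_{\tau B}\,g(\ell-\tau)\big).$$

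By (5) and induction, $g(\ell)\le16(\ell+K)/K$ for all $\ell\ge-K$. Taking $\ell=\lceil n/B\rceil$ gives

$$f(n)\le\frac nB+\frac{16n}{KB}+33 .$$

Finally, $KB\ge\kappa/(2\delta^2\Lambda)$. ∎

### 3.6 Other Drafting Rules

Definition 2.1 draws the guesses from $M_q$. In the worst case, choosing them differently does not help. Let $\mathcal C_\delta$ be the family of two-token targets whose probabilities at each prefix are $(1\pm\delta)/2$, in either order.

**Corollary 3.6.** *Allow an exact decoder to choose its string of $\gamma$ guesses by any rule based on the past. Require that a call at $x$ be made only after all proper prefixes of $x$ have been evaluated. The least possible worst-case expected number of calls over $\mathcal C_\delta$ is $f(n)$. Its long-run rate is $1/B+\Theta(\delta^2\Lambda)$.*

*Proof.* With uniform $q$, Algorithm 1 makes $f(n)$ expected calls on every target in $\mathcal C_\delta$.

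For the converse, choose the favored token independently and uniformly at each prefix. The *pattern* of a string records where it takes the favored token. The pattern of the output has the law of the coin target.

The evaluated strings are closed under taking prefixes. So the new strings in a call, if there are any, consist of a string $x'$ and at most $\gamma$ successive extensions. The pattern of $x'$ is known before the call. The further pattern symbols are fresh fair signs, because the relevant favored tokens have not been seen.

Let $u(z)$ be the expected number of calls in which $x'$ has pattern $z$. The decoder must still evaluate every proper prefix of its output, so $u$ satisfies (1) for the coin pair. The proof of Lemma 2.3 shows that the average cost over targets is at least $f(n)$. ∎

## 4 Examples

Fix $\alpha\in[1/2,1)$ and take the coin pair with $\delta=2(1-\alpha)$. Its acceptance rate is $\alpha$ at every prefix, and its optimal rate is $R=1/B+\Theta(\delta^2\Lambda)$. Halving $\delta$ changes $\delta^2\Lambda$ by at most a constant factor. Thus Theorem 3.1(a) is tight as a function of $\alpha$ and $\gamma$, up to the constant in its second term.

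### 4.1 Number of Arithmetic Operations

Charge each call $B$ evaluations of $M_p$, and neglect $M_q$. The long-run factor of increase in operations, $W$, is then $B$ times the number of calls per token. The algorithm of Leviathan et al. has $W=B(1-\alpha)/(1-\alpha^B)$, and the optimum is $BR$.

Say that a verifier is *exact call by call* if it emits a prefix of the guesses and one more token, and if these tokens, continued by $M_p$, have the target law conditionally on the past. Block verification has this property.

Such a verifier keeps at least $i$ guesses with probability at most $1-\mathrm{TV}_i$, where $\mathrm{TV}_i$ is the total variation distance between $i$ tosses of the two coins. It is standard that $\mathrm{TV}_i\ge c\delta\sqrt i$ when $\delta^2i\le1$. Summing over $i$ shows that a call yields at most $B(1-c\delta\sqrt B)$ tokens in expectation when $\delta^2B\le1$. This gives Table 2.

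| Decoder | $W-1$ |
|---|---|
| Leviathan et al. (2023) | $\Theta(\delta B)$ |
| Exact call by call | $\Omega(\delta\sqrt B)$ |
| Optimum, for $B\le1/\delta$ | $\Theta(\delta^2B\log^{3/2}B)$ |
| Optimum, for $B\ge1/\delta$ | $\Theta\big(\delta^2B\log^{3/2}(2+1/(\delta^2B))\big)$ |

*Table 2. Extra operations on the coin pair, for $\delta^2B\le1$.*

### 4.2 Number of Discarded Guesses

A decoder falls short of the ceiling by $B-B/W$ tokens per call. Taking $1-\alpha=1/B$ with $B\ge4$ in Table 2 gives Table 1. For the first row, the exact value is $B\alpha^B\sim B/e$. The lower bound for all models follows from Theorem 3.1(a) with $\delta=1/B$.

The coin pair has KL divergence $\Theta(\delta^2)$ per token. Consequently, no exact single-draft decoder can guarantee $1/B+C\cdot\mathrm{KL}$ calls per token with $C$ independent of $\gamma$.

## 5 Related Work

The closest earlier result is the optimality of block verification (Sun et al., 2025). Thomas et al. (2026) use a linear program to extend it to verifiers that know the distributions off the drafted path. Both results require exactness call by call. Yin et al. (2024) prove optimality of the original rule within a class of token-by-token rejection schemes. These bounds do not apply to the decoders of Definition 2.1, and Table 2 shows that the call-by-call bound fails for them.

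Algorithm 1 builds on several earlier ideas. Its backward pass has the form used in block verification. Sun et al. also describe a greedy variant that carries state between calls, which they found slower in experiments. For $\gamma=1$, our acceptance test is the lenient test of Leviathan et al. with lenience $s(x)/P(x)$. Toner et al. (2025) showed that drafting only with some probability can raise the acceptance rate without changing the output law. Zhao and Cai (2026) track the start of the current round, conditionally on the output, in order to train drafters.

Pankratov and Alistarh (2025), Kobus and Gündüz (2025), and Pan (2026) study how the speedup grows with the budget of a draft tree. We study the distance from perfect efficiency for a single draft.

Up-right matching arose in the analysis of bin packing (Karp et al., 1984). The lower bound that we use is due to Shor (1986). The upper bound is due to Leighton and Shor (1989) and to Rhee and Talagrand (1988). Our exponent $3/2$ is twice their exponent $3/4$.

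## 6 Discussion

We determined, up to constants, the least overhead that an exact single-draft decoder can have at a given draft length and a given per-prefix acceptance rate $\alpha\ge1/2$. It can be far smaller than the overhead of block verification, and larger than the KL divergence by an unbounded factor.

The results have several limits. We have not optimized the constants or run experiments, and we make no claim about walltime on trained models. The upper bound needs uniformly small relative error. The lower bound needs disagreement at every prefix, and an average would not suffice: disagreements confined to positions divisible by $B$ cost nothing. The statements about operations charge every call its full width, so they do not cover variable-length drafts charged by length.

It remains open whether the logarithmic factor survives when each call may evaluate an arbitrary tree of $B$ prefixes.

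## A Appendix

### A.1 Correctness of Algorithm 1

We prove Lemma 2.2. Put $w(z)=s(z^{-\gamma})Q_\gamma(z)$. The definition of $A$ gives $\sum_yA(zy)=s(z)+A(z)-w(z)$. Substituting $A=P+e-s$ on both sides yields

$$I(z)=w(z)+\sum_ye(zy).\tag{6}$$

Run the algorithm without a length limit. It is a Markov chain with states $\mathrm{call}(x)$, at step 1, and $\mathrm{test}(z)$, at step 2. Give these states the weights $s(x)$ and $I(z)$.

The initial state has weight one and no predecessor. The weight of every other state equals the sum of its predecessors' weights times their transition probabilities. For tests this is (6), and for calls it follows from step 3. In particular, states of weight zero are never entered, and we discard them.

The expected numbers of visits satisfy the same equations. These equations have a unique solution because there is no infinite backward path. Indeed, $e$ cannot be positive at $B$ consecutive prefixes: $s$ would vanish at the first $\gamma$, so $A$ would vanish at the last. Going backward from $\mathrm{call}(zy)$, we therefore pass through tests of increasing length, at most $|z|+\gamma$, and reach a call of length at most $|z|$. So the weights are the expected numbers of visits.

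Since $s(x)>0$ implies $e(x)=0$, a call at $x$ never deletes a token of $x$. Now fix a nonempty string $x$. It becomes a prefix of the working string through a draft $A(x)$ times in expectation, and through step 3 $s(x)$ times. It ceases to be a prefix through a deletion $e(x)$ times. The probability that it is a prefix of the output is therefore $A(x)+s(x)-e(x)=P(x)$. ∎

### A.2 From Up-Right Matching to Staircases

We prove Lemma 3.4 using two published results.

**Up-right matching** (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Place $N\ge2$ independent uniform points in the unit square and give them independent fair signs. Let $U(N)$ be the expected maximum of the sum of the signs in a set, over all sets closed under moving up and right. Then

$$U(N)=\Theta(\sqrt N\log^{3/4}N).$$

This is usually stated for the expected number of unmatched points in a maximum matching of plus points to minus points above and to their right. By Hall's theorem, that expectation is $2U(N)$.

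**Mean central limit theorem** (Esseen, 1958). A sum of $m$ independent fair signs, divided by $\sqrt m$, can be coupled with a standard Gaussian so that the expected absolute difference is at most $C/\sqrt m$.

After reflecting one axis, staircases are exactly the sets of cells closed under moving up and right. So $H$ is symmetric. It is also nondecreasing in each argument, because a staircase can be extended without looking at the added entries.

Let $G(k)$ be the expected value of $\operatorname{disc}$ on a $k\times k$ array of independent standard Gaussians. By Jensen's inequality, replacing independent signs by Gaussians of variance $\pi/2$ can only increase the expectation of a convex function. Increasing those variances has the same effect.

**Step 1: bounding $H$ below by $G$.** Let $k^2\le\min\{a,b\}$ and $m=\lfloor a/k\rfloor\lfloor b/k\rfloor\ge k^2$. Cut a subarray into a $k\times k$ grid of rectangles with $m$ entries each. Use only staircases made of whole rectangles, and couple each rectangle's sum to a Gaussian. Since $\operatorname{disc}$ is 1-Lipschitz in $\ell^1$,

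$$H(a,b)\ge\sqrt m\,\big(G(k)-Ck\big).\tag{7}$$

**Step 2: bounding $H$ above by $G$.** Let $a\ge b$ and $m=\lceil a/b\rceil$. Enlarge the array to $mb$ rows and cut each column into $b$ segments of length $m$. The whole segments in a staircase form a staircase in a $b\times b$ array. Their maximal contribution has mean at most $\sqrt{\pi m/2}\,G(b)$.

What remains is a suffix, possibly empty, of one segment in each column. The positions of these segments are monotone, so there are at most $4^b$ choices for them. The largest suffix sum $V$ of a segment satisfies $Ee^{V/\sqrt m}\le4\sqrt e$ by Doob's inequality, and different segments are independent. The bound $E\max_iX_i\le\log\sum_iEe^{X_i}$ shows that the maximal remainder has mean at most $Cb\sqrt m$. Thus

$$H(a,b)\le C\sqrt{a/b}\,\big(G(b)+b\big).\tag{8}$$

**Step 3: bounding $G$ above.** Place $k^2$ signed points in a $k\times k$ grid. The joint law of the cell sums is invariant under changing the sign of any one of them. Each has absolute mean at least the probability that its cell contains exactly one point, which is at least $1/e$. By Jensen's inequality, $H(k,k)\le eU(k^2)$. Apply this with $k^2$ in place of $k$, and use (7) with $a=b=k^2$. We obtain

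$$G(k)\le Ck\log^{3/4}(2+k).$$

With (8), this proves the upper bound in the lemma.

**Step 4: bounding $G$ below.** Place $N=\lceil k^2\log k\rceil$ signed points in a $k\times k$ grid. The cells wholly inside an up-right closed set form a staircase. No partly covered cell lies strictly above and to the right of another. So the partly covered cells lie on one of at most $4^k$ lattice paths of $2k-1$ cells.

A binomial variable $X$ satisfies $Ee^X\le e^{2EX}$. Hence the largest number of points on such a path has mean at most $Ck\log k$. Likewise, the largest number in one cell has mean at most $C\log k$. Conditioning on the locations and comparing the cell sums with Gaussians gives

$$ck\log^{5/4}k\le U(N)\le C\sqrt{\log k}\;G(k)+Ck\log k .$$

Therefore $G(k)\ge ck\log^{3/4}k$ for large $k$. Taking $k=\lfloor\sqrt{\min\{a,b\}}\rfloor$ in (7) proves the lower bound when $\min\{a,b\}$ exceeds an absolute constant. In the remaining cases, the better of the empty and full staircases already gives $H(a,b)\ge c\sqrt{ab}$, by Khintchine's inequality. ∎
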